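\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Hard-Disc Formula for Spatial \textit{multi-LRU} Caching\\ in Dense Wireless Networks with Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial multi-LRU policies let wireless stations with overlapping coverage pool their caches without a controller. Their hit probability has so far been predicted by approximations. This article determines it exactly, in the limit of a large mean coverage number $m$, for the version of \textit{multi-LRU-One} in which only the closest station acts. We assume disc coverage, homogeneous Independent Reference Model (IRM) traffic, and stations on a torus of side $L\to\infty$ that form a lattice, or a Poisson process with $\log L=o(m)$. The cache size $K$ and the popularities $a_j$ are arbitrary, provided a fixed share of the requests falls outside the $mK$ most popular objects. We prove that the copies of all but $o(mK)$ objects are locally distributed as a gas of hard discs. The hit probability is $1-mK/\tau+o(1)$, where $\sum_j\rho(a_j\tau)=mK$ and $\rho$ is the density of this gas as a function of its activity. Under the same assumptions, \textit{multi-LRU-All} is asymptotically no better. For Zipf exponents in $(1/2,1)$ and a small ratio of $mK$ to the catalogue size, the Cache Independence Approximation overestimates the hit probability, and multi-LRU-One stays far below the best static placement.
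\end{abstract}

\section{Introduction}

When base stations carry caches and their coverage areas overlap, a user can draw on the memory of every station in range. With $m$ such stations and room for $K$ objects at each, up to $mK$ different objects are within reach. How much of this pooled memory is useful depends on the caching policy, because neighbours that store the same objects add little to one another.

Giovanidis and Avranas \cite{GA16,GA16b} introduced the \textit{spatial multi-LRU} policies to obtain diversity without a controller and without knowledge of popularities. A user searches all covering caches. Only if the search fails is the object inserted, either at one station (multi-LRU-One) or at all of them (multi-LRU-All). To predict the hit probability, they combined the Che approximation with a second one, which treats the caches as independent for the first policy and as identical for the second. Their simulations suggested that multi-LRU-One is the better policy under IRM traffic, and that it comes close to centralised placement when $m$ is large. They also identified the obstacle to an exact analysis: each cache depends on its neighbours, which in turn depend on theirs.

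We ask \textit{what the hit probability is when this dependence is kept}, and we answer the question for dense networks. The answer has a simple picture behind it. Under multi-LRU-One an object is inserted only where no copy is in range. Its copies therefore stay about one coverage radius apart, like the centres of hard discs. If every copy lived for a fixed time, the copies would form a loss network whose equilibrium is the hard-disc gas.

In the real system, however, the lifetime of a copy is set by the misses of all the other objects, and these depend on their own copies. The resulting Markov chain is not reversible. Moreover, popular objects can reach densities at which the phases of the hard-disc gas are not rigorously understood. We show that the picture is nevertheless exact in the limit. The proof starts from the balance equations of the actual LRU lists and needs no mixing estimate.

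\subsection{Related Research}

For a single LRU cache, the characteristic time approximation goes back to Fagin \cite{Fagin} and Che et al.\ \cite{Che}. It is justified for large caches in \cite{Fagin,FRR}. Gelenbe \cite{Gelenbe} showed that FIFO and random replacement have the same hit probability under IRM traffic. Their characteristic time formula appears in \cite{DT,MGL}.

For overlapping cells, the closest work after \cite{GA16,GA16b} is that of Leonardi and Neglia \cite{LN}. They assume a characteristic time at each cache and model the set of copies of an object by a Markov chain. They prove that, given the first assumption, the second is harmless for FIFO caches when this chain is reversible. Neglia et al.\ \cite{NLRS} use the same two approximations to design optimal policies. Here neither approximation is assumed, and $K$ may even equal $1$.

Centralised placement is studied in \cite{Femto,BG}. Malak et al.\ \cite{MAA,MMA} impose Mat\'ern-type exclusion between copies by design, and Chattopadhyay et al.\ \cite{CBK} optimise the placement by Gibbs sampling. These methods use known or estimated popularities. In our setting the Gibbs law is produced by an existing policy that uses none.

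The proof adapts several classical ideas. These are the insensitivity of loss networks and its link to partial balance \cite{Kelly,Whittle}, Holley's free energy method \cite{Holley}, the passage from exchange invariance to Gibbs measures \cite{Georgii}, the Georgii--Nguyen--Zessin equation \cite{NZ}, and Ginibre's lower bound on fluctuations \cite{Ginibre}.

\subsection{Contributions}

All results concern the policies of Sec.~\ref{sec:policies} and the model of Sec.~\ref{sec:model}: disc coverage, evenly spread stations on a large torus, $m\to\infty$, and IRM traffic that the pooled memory cannot fully serve.

$\bullet$ We give an asymptotically exact Che-like formula for multi-LRU-One (Theorem~\ref{thm:one}, Sec.~\ref{sec:formula}). It holds for every stationary regime, with no restriction on the growth of $K$, and it is the same for lattice and Poisson stations. We also identify the local law of the copies of an object. To our knowledge, no exact formula was known for this model.

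$\bullet$ We bound the hit probability of multi-LRU-All by an expression that involves $K$ in place of $mK$ (Theorem~\ref{thm:all}). This proves, in the dense limit, the ranking of the two policies observed in \cite{GA16}.

$\bullet$ In Sec.~\ref{sec:compare} we show that multi-LRU-One performs like one FIFO cache of size between $mK/4$ and $mK$. For uniform and Zipf popularities, we show that the Cache Independence Approximation can err in either direction. For Zipf exponents in $(1/2,1)$ and small pooled memory, we show that multi-coverage does not close the gap to centralised placement.

\section{Caching and its Management}
\label{sec:policies}

Each station keeps an ordered list of at most $K$ distinct objects. An \textit{update} moves an object of the list to the first position. An \textit{insertion} puts a new object in the first position and evicts the last one if the list was full. A request is a \textit{hit} if some station covering the user holds the object, and a \textit{miss} otherwise.

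$\bullet$ \textbf{multi-LRU-One.} Only the station closest to the user acts. If it holds the object, it performs an update. If the request is a miss, it performs an insertion. If only other covering stations hold the object, no list changes.

$\bullet$ \textbf{multi-LRU-All.} On a hit, every covering station that holds the object performs an update. On a miss, every covering station performs an insertion.

The first rule is the version analysed in \cite[Sec.~4.2.1 and App.~B]{GA16} and in \cite{GA16b}. Two other versions exist, and we make no claim about them. In one, a hit may update a holder other than the closest station. In the other, used in \cite{LN}, the closest station inserts the object even when a neighbour serves it, so that the caches do not interact.

\section{Network Model}
\label{sec:model}

\subsection{Wireless multi-coverage}

There are $n$ stations at distinct points $x_1,\dots,x_n$ of a square torus of side $L$. Each covers the closed disc of radius $R$ around it. We choose the unit of length so that $\pi R^2=1$. The mean coverage number is then $m=n/L^2$, and we call $N=mK$ the \textit{pooled memory}. Let $\cV_i$ be the Voronoi cell of $x_i$, and put $v_i=m|\cV_i|$, so that $\sum_iv_i=n$.

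We consider a sequence of networks, and all limits refer to this sequence. We make two assumptions on the stations.

\begin{itemize}
\item[(A1)] $L\to\infty$, and the torus can be tiled by congruent squares (\textit{pixels}) of diameter $h\to0$ such that, uniformly, each pixel contains $(1+o(1))\,m h^2/2$ stations.
\item[(A2)] $\frac1n\sum_i\big(v_i^2+v_i^{-1/2}\big)\le B$ for a constant $B$.
\end{itemize}

Eventually every pixel contains a station. Hence $\cV_i$ lies within distance $h$ of $x_i$, and $m\ge h^{-2}\to\infty$. Every point is covered by $(1+o(1))m$ stations.

The square lattice satisfies both assumptions whenever $m,L\to\infty$, since its cells can serve as pixels. For a Poisson process of intensity $\lambda\to\infty$, with $L\to\infty$ and $\log L=o(\lambda)$, our results hold in probability over the station positions (Appendix~\ref{app:ppp}).

\subsection{Spatial IRM traffic model}

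Requests form a homogeneous space-time Poisson process. We choose the unit of time so that requests arrive in $\cV_i$ at rate $v_i$. Each request asks, independently, for object $j\in\{1,\dots,F\}$ with probability $a_j$, where $a_1\ge\dots\ge a_F>0$. We write $z_j=Na_j$. The quantities $K\ge 1$, $F$ and $(a_j)$ may vary freely along the sequence, subject to the following.

\begin{itemize}
\item[(A3)] $\sum_{j>N}a_j\ge2\delta$ for a constant $\delta>0$.
\end{itemize}

This says that the upper bound on the hit probability given in \cite{GA16} stays away from $1$. It holds for Zipf popularities with exponent $\gamma<1$ when $N/F$ stays below a constant smaller than $1$.

The stations within distance $R+h$ of any point hold at most $(1+o(1))N$ objects. Since $a_j\le1/j$, eventually, in every state,
\begin{equation}
\label{eq:tail}
\text{the objects with no copy within $R+h$ of a given point have total popularity at least }\delta.
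\end{equation}

Under either policy, the lists $X=(X_1,\dots,X_n)$ form a finite Markov chain. Let $\xi_j$ be the set of stations that hold $j$. Let $b_i(j)=b_i(j,X)$ be the fraction of $\cV_i$ from which a request for $j$ would be a miss. Under a stationary distribution $\mu$,
\begin{equation}
\label{eq:phit}
1-P_{hit}=\frac1n\sum_iv_i\,\E\sum_ja_jb_i(j).
\end{equation}
Our results hold for every stationary distribution. They therefore describe the long-run hit ratio from any initial content of the caches.

\begin{table}[h]
\centering
\caption{Symbols}
\begin{tabular}{|c|l|}
\hline
$n$, $m$, $L$ & number of stations, mean coverage number, side of the torus\\
$K$, $N=mK$ & cache size, pooled memory\\
$h$, $v_i$ & pixel diameter, request rate in the cell $\cV_i$\\
$a_j$, $z_j=Na_j$ & popularity and scaled popularity of object $j$\\
$X_i$, $\xi_j$ & list of station $i$, set of stations holding $j$\\
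$b_i(j)$ & fraction of $\cV_i$ in which $j$ is missed\\
$p$, $\rho$ & pressure and density of the hard-disc gas\\
\hline
\end{tabular}
\end{table}

\section{An Exact Che-Like Formula}
\label{sec:formula}

\subsection{The hard-disc gas}

Let $\Lambda$ be a square of side $\ell$, and let $w\ge0$ be a bounded function on it, called the \textit{activity}. The hard-disc gas is the Poisson process of intensity $w$, conditioned on its points being more than $R$ apart. Its log-partition function is
\[
P_\Lambda(w)=\log\sum_{k\ge0}\frac1{k!}\int_{\Lambda^k}\prod_{r=1}^kw(y_r)\prod_{r<r'}\one\{|y_r-y_{r'}|>R\}\,dy.
\]
For constant $w$ we write $P_\ell(w)$. The \textit{pressure} is $p(w)=\lim_{\ell\to\infty}\ell^{-2}P_\ell(w)$, and the \textit{density} is $\rho(w)=wp'(w)$. Simulations indicate that the density has a jump \cite{BK}, so we use its left and right versions $\rho^-$ and $\rho^+$. The next lemma collects facts of a classical kind. It is proved in Appendix~\ref{app:gas}.

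\begin{lemma}
\label{lem:gas}
(a) The pressure exists, and $0\le P_\ell(w)-\ell^2p(w)\le2\ell w$ for $\ell\ge1$.

(b) If $w\le\bar w$ on $\Lambda$ and $g$ is bounded, then
$\frac{d^2}{ds^2}P_\Lambda(we^{sg})\big|_{s=0}\ge\frac1{16}e^{-2\bar w}\int_\Lambda g^2w$.

(c) The function $t\mapsto p(e^t)$ is strictly convex, and
$\frac{w}{1+w}\le\rho^-(w)\le\rho^+(w)\le\frac{w}{1+w/4}$.
\end{lemma}

The Che equation is replaced by
\begin{equation}
\label{eq:tau}
\sum_{j=1}^F\rho^-(a_j\tau)\le mK\le\sum_{j=1}^F\rho^+(a_j\tau),
\end{equation}
which reads $\sum_j\rho(a_j\tau)=mK$ away from jumps. With $\tau=Ne^{t^*}$, it says that $t^*$ minimises the strictly convex function
\[
\Psi(t)=\frac1N\sum_jp(z_je^t)-t .
\]
Once $N>1/\delta$, the minimiser exists and lies in $I=[0,\log(1/\delta)]$. Indeed, $\Psi$ decreases at $0$ because $\rho^+(w)<w$. At the other end, put $w_j=z_j/\delta$ and $q_j=w_j/(1+w_j)$. If $\sum_jq_j\le N$, then $\sum_ja_jq_j\le\sum_{j\le\lceil N\rceil}a_j<1-\delta$. This gives $\sum_jq_j=(N/\delta)\sum_ja_j(1-q_j)>N$, a contradiction. So $\sum_j\rho^-(w_j)>N$, and $\Psi$ increases there.

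\subsection{multi-LRU-One}

Call stations $i,i'$ \textit{neighbours}, written $i\sim i'$, if $|x_i-x_{i'}|\le R-h$. In particular $i\sim i$. A set of stations is \textit{admissible} if no two distinct members are neighbours. A square $\Lambda$ is identified with the set of stations in it when convenient.

\begin{theorem}
\label{thm:one}
Assume (A1)--(A3). In each network take any stationary distribution of multi-LRU-One, and let $\tau$ be the unique solution of \eqref{eq:tau}.

(a) The hit probability is
\[
P_{hit}=1-\frac{mK}{\tau}+o(1).
\]

(b) The instantaneous miss probability is asymptotically constant in space and time:
\[
\frac1n\sum_i\E\Big|\sum_ja_jb_i(j)-\frac{mK}{\tau}\Big|\to0.
\]

(c) For a square $\Lambda$, erase $\xi_j\cap\Lambda$ and redraw it, choosing $\eta\subset\Lambda$ with probability proportional to $(a_j\tau/m)^{|\eta|}$ among the sets for which $\eta\cup(\xi_j\setminus\Lambda)$ is admissible. Let $d_j(\Lambda)$ be the total variation distance between the laws of $\xi_j$ before and after. If $\Lambda$ has a fixed side $\ell\ge1$ and a uniform position, then $\E\sum_jd_j(\Lambda)=o(mK)$.
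\end{theorem}

The number $\tau$ plays the role of the characteristic time, counted in requests per coverage disc. Part (c) is the local Gibbs property of the hard-disc gas with activity $a_j\tau$, with centres restricted to the stations.

Some condition like (A3) is necessary. Take equal popularities and $F=N/2$. Discs centred on a square lattice of density $\pi/2<2$ cover the plane. So on a suitable lattice network every object can be placed within range of every point, and no miss ever occurs afterwards. Yet \eqref{eq:tau} has a finite solution, because hard discs can be packed at densities above $2$.

After some elementary bounds, the proof has four steps. We show that insertions and evictions nearly balance in each state. We deduce that a cached object can be exchanged with an absent one. This gives a Gibbs law with a random, space-dependent activity. Finally, convexity forces that activity to be constant.

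\subsubsection{Elementary bounds}

From now on $C$ denotes constants that depend only on $\delta$ and $B$, and we discard finitely many networks when needed.

Let $A_i=A_i(X)$ be the set of objects held by no neighbour of $i$, and put $M_i=\sum_{j\in A_i}a_j$. We have $b_i(j)\le\one\{j\in A_i\}$. Equality holds unless $j$ has a copy in the \textit{ring} $R-h<|x-x_i|\le R+h$. By \eqref{eq:tail},
\begin{equation}
\label{eq:M}
\delta\le\sum_ja_jb_i(j)\le M_i\le1 .
\end{equation}

Let $\Omega$ be the set of states in which all lists are full and every $\xi_j$ is admissible. The chain cannot leave $\Omega$. It can reach $\Omega$ from any state, by $K$ misses in $\cV_1$, then $K$ misses in $\cV_2$, and so on. Hence $\mu(\Omega)=1$. In a state of $\Omega$, each object has at most $C\ell^2$ copies in a square of side $\ell\ge1$, and at most $CL^2$ copies in all.

The cells of the stations in a ring lie in an annulus of width $4h$. Their rates therefore sum to at most $Cmh$. Also $v_i\le\pi mh^2$. Summing over the copies of $j$ gives, for all $j$ and $X\in\Omega$,
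\begin{equation}
\label{eq:ring}
\sum_iv_i\big(\one\{j\in A_i\}-b_i(j)\big)\le Chn,\qquad\sum_{i\in\xi_j}v_i\le Ch^2n .
\end{equation}

For uniformly bounded $\epsilon_i\ge0$, assumption (A2) gives
\begin{equation}
\label{eq:weights}
\frac1n\sum_i\epsilon_i\to0\quad\Longleftrightarrow\quad\frac1n\sum_iv_i\epsilon_i\to0 .
\end{equation}
One direction follows from Cauchy--Schwarz. The other follows from H\"older's inequality applied to $\epsilon_i=(v_i\epsilon_i)^{1/3}(v_i^{-1/2}\epsilon_i)^{2/3}$.

Call object $j$ \textit{light} if $z_j\le h^{-1/4}$, and \textit{heavy} otherwise. Light objects have $a_j\le h^{7/4}$, since $N\ge h^{-2}$. Let $H_i$ be the number of heavy objects in $X_i$, and let $M_i^H$ be the total popularity of the heavy objects in $A_i$.

\begin{lemma}
\label{lem:heavy}
$\frac1n\sum_i\E\,[H_i/K+M_i^H]\to0$.
\end{lemma}

\begin{proof}
There are at most $Nh^{1/4}$ heavy objects, so $\sum_iH_i\le CNh^{1/4}L^2=Ch^{1/4}nK$.

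Consider the sum of $K+1-k$ over the positions $k$ of list $i$ that hold a heavy object. The insertion of a heavy object adds a new term $K$. Any transition at $i$ lowers the existing terms by at most $H_i$ in total, and such transitions have rate at most $v_i$. The stationary drift is zero, so
\[
K\,\E\sum_{j\text{ heavy}}a_jb_i(j)\le\E H_i .
\]
By \eqref{eq:ring} and \eqref{eq:weights}, the sum on the left differs from $M_i^H$ by $o(1)$ on average over $i$.
\end{proof}

\subsubsection{Insertions balance evictions}

Let $\mathcal{E}$ be the set of triples $e=(X,i,j)$ with $X\in\Omega$ and $j\in A_i(X)$. Put $\sigma e=(X',i,c)$, where $X'$ results from inserting $j$ at $i$ and $c$ is the evicted object. The map $\sigma$ is a bijection of $\mathcal{E}$. Its inverse deletes the first entry of list $i$ and appends $c$. Define
\[
Q(e)=\mu(X)v_ia_j/n,\qquad J(e)=Q(e)\,b_i(j,X),\qquad D(e)=|J(e)-J(\sigma^{-1}e)| .
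\]
Thus $nJ(e)$ is the probability flux that leaves $X$ by inserting $j$ at $i$. Likewise $nJ(\sigma^{-1}e)$ is the flux that enters $X$ by evicting $j$ from $i$. We have $\sum_eQ\le1$ and, by \eqref{eq:ring},
\begin{equation}
\label{eq:QJ}
\sum_e\big(Q(e)-J(e)\big)\le Ch .
\end{equation}

\begin{lemma}
\label{lem:balance}
$\sum_eD(e)\le C\sqrt h$.
\end{lemma}

\begin{proof}
The support of $\mu$ is closed under the dynamics. On it, the function $\log\mu(X)-\sum_i\sum_{c\in X_i}\log a_c$ has zero stationary drift. An insertion $e$ changes this function by $\log(Q(\sigma e)/Q(e))$. Hence
\begin{equation}
\label{eq:entropy}
\sum_eJ(e)\log\frac{Q(\sigma e)}{Q(e)}+\mathcal{R}=0,\qquad\mathcal{R}=\sum_{X,i,k}\phi\,\log\frac{\mu(X')}{\mu(X)} ,
\end{equation}
where terms with zero flux are omitted. The sum $\mathcal{R}$ runs over the updates. In it, $2\le k\le K$, the $k$th entry of $X_i$ has popularity $a$, moving that entry to the front gives $X'$, and $\phi=\mu(X)v_ia/n$.

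We first show that $\mathcal{R}\le Ch$. Let $s_i=\sum_{c\in X_i}a_c$. By \eqref{eq:ring}, $\sum_iv_is_i\le Ch^2n$, so $\sum\phi\le Ch^2$. Next, consider the sum over all cached copies of popularity times (position $-1$). An insertion at $i$ changes it by at most $s_i$ upwards, and an update by at most $s_i-a(k-1)$. Its drift is zero, so $\sum\phi\,a(k-1)\le Ch^2$.

Apply $\log x\le\omega x+\log(1/\omega)$ with $\omega=he^{-a(k-1)}$. The triple $(X',i,k)$ determines $X$, and $a$ is the popularity of the first entry of $X_i'$. Since $\sum_{k\ge2}ae^{-a(k-1)}\le1$, we obtain
\[
\mathcal{R}\le h\sum_{X',i}\frac{\mu(X')v_i}{n}+\sum\phi\,\big(\log(1/h)+a(k-1)\big)\le Ch .
\]

For the first sum in \eqref{eq:entropy}, use $\log x\le2(\sqrt x-1)$, the bound $J\le Q$, and \eqref{eq:QJ}. As $\sigma$ is a bijection, that sum is at most
\[
2\sum_e\sqrt{Q(e)Q(\sigma e)}-2\sum_eQ(e)+Ch=-\sum_e\Big(\sqrt{Q(e)}-\sqrt{Q(\sigma e)}\Big)^2+Ch .
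\]
The sum of squares is therefore at most $Ch$. Cauchy--Schwarz gives $\sum_e|Q(e)-Q(\sigma e)|\le C\sqrt h$, and \eqref{eq:QJ} lets us replace $Q$ by $J$.
\end{proof}

\subsubsection{Exchange of two objects}

Lemma~\ref{lem:balance} concerns only the two ends of a list. We now carry it to all positions, without letting the error grow with $K$. For $j\ne j'$ let
\[
\cS_i^{jj'}=\{X\in\Omega:\ j\in X_i,\ j'\in A_i(X)\}.
\]
For $X$ in this set, let $\hat X$ be obtained by writing $j'$ in place of $j$ in list $i$. This is a bijection onto $\cS_i^{j'j}$. Put
\[
\Delta_i^{jj'}=\sum_{X\in\cS_i^{jj'}}\big|a_{j'}\mu(X)-a_j\mu(\hat X)\big| .
\]
Note that
\begin{equation}
\label{eq:mass}
\sum_{j\ne j'}a_{j'}\,\mu(\cS_i^{jj'})=K\,\E M_i\le K .
\end{equation}

\begin{lemma}
\label{lem:exchange}
$\sum_i\sum_{j\ne j'\ \mathrm{light}}\Delta_i^{jj'}=o(nK)$.
\end{lemma}

\begin{proof}
Fix $i$ and light objects $j\ne j'$, and write $\cS=\cS_i^{jj'}$. Call a transition from $X\in\cS$ \textit{common} if it is caused by a request for an object other than $j,j'$, or by a request in the cell of a station farther than $R+h$ from $x_i$. Common transitions have the same rates from $X$ and from $\hat X$. They stay in $\cS$ and commute with $X\mapsto\hat X$, except when they evict $j$ from $i$. We regard that case as killing. Let $\cL$ be the generator of the killed chain on $\cS$ that makes only common transitions.

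In this chain $j$ never moves forward in list $i$. By \eqref{eq:M}, insertions push it back at rate at least $v_i(\delta-a_{j'})\ge v_i\delta/2$. The expected time to killing is thus at most $2K/(\delta v_i)$ from every state. These expected times are the row sums of the nonnegative matrix $-\cL^{-1}$. For the row vector $f(X)=a_{j'}\mu(X)-a_j\mu(\hat X)$, it follows that
\begin{equation}
\label{eq:resolvent}
v_i\,\Delta_i^{jj'}=v_i\|f\|_1\le\frac{2K}{\delta}\,\|f\cL\|_1 .
\end{equation}

The balance equation at $X\in\cS$ says that $-(\mu|_{\cS}\,\cL)(X)$ is the net inflow to $X$ through all other transitions. A request for $j$ in the cell of a neighbour $i'\ne i$ of $i$ changes nothing. So these other transitions are of three kinds:
\begin{enumerate}
\item transitions caused by requests for $j$ or $j'$ in the cells of the stations in the ring around $x_i$, and updates of $j$ at $i$; these go from $\cS$ to $\cS$;
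\item insertions of $j'$ at a neighbour of $i$, which leave $\cS$, and insertions that evict $j'$ from a neighbour of $i$, which enter $\cS$;
\item insertions of $j$ at $i$ that evict an object other than $j'$, which enter $\cS$.
\end{enumerate}
The same holds at $\hat X$ with $j$ and $j'$ exchanged, and with the same $\cL$. We bound the contribution of each kind to $\sum_{i,j,j'}\|f\cL\|_1$, the sum being over light pairs.

\textit{First kind.} From any state these transitions have total rate at most $C(a_j+a_{j'})mh\le Ch^{3/4}/K$. By \eqref{eq:mass}, they contribute at most $Ch^{3/4}n$.

\textit{Second kind.} The net inflow to $X$ has absolute value at most $n\sum_{i'\sim i}D(X,i',j')$, where $D=0$ outside $\mathcal{E}$. In $f\cL$ it is multiplied by $a_{j'}\le h^{-1/4}/N$. A given triple $(X,i',j')$ arises from at most $2m$ stations $i$ and, for each of them, from at most $K$ objects $j$. The terms coming from $\hat X$ have the same total, by symmetry. By Lemma~\ref{lem:balance}, the contribution is at most
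\[
2\cdot\frac{h^{-1/4}}{N}\cdot2mK\cdot n\sum_eD(e)\le Ch^{1/4}n .
\]

\textit{Third kind.} This inflow vanishes unless $j$ is first in $X_i$. In that case let $X^c$ be obtained by deleting $j$ from list $i$ and appending $c$. The inflows to $X$ and to $\hat X$ are
\[
\sum_c\mu(X^c)\,v_ia_j\,b_i(j,X^c)\qquad\text{and}\qquad\sum_c\mu(X^c)\,v_ia_{j'}\,b_i(j',X^c).
\]
Both sums run over the set $A_i(X)\setminus\{j'\}=A_i(\hat X)\setminus\{j\}$. Their contribution to $|(f\cL)(X)|$ is therefore at most
\[
\sum_c\mu(X^c)\,v_ia_ja_{j'}\big[(1-b_i(j,X^c))+(1-b_i(j',X^c))\big].
\]
Here $j,j'\in A_i(X^c)$, and for fixed $i,j$ the state $X^c$ determines $(X,c)$. By \eqref{eq:QJ}, the total is at most $Chn$.

By \eqref{eq:resolvent}, we conclude that $\sum_iv_i\sum_{j,j'}\Delta_i^{jj'}\le Ch^{1/4}nK$. Since $\sum_{j,j'}\Delta_i^{jj'}\le2K$ by \eqref{eq:mass}, the lemma follows from \eqref{eq:weights}.
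\end{proof}

\subsubsection{A Gibbs law with random activity}

Put $u_i=-\log M_i$, which lies in $I$ by \eqref{eq:M}, and let $u=(u_i)$. A \textit{test function} $\psi(\xi,u)$ is defined for admissible $\xi$ and $u\in I^n$. Its norm $\|\psi\|$ is the larger of $\sup|\psi|$ and its Lipschitz constant in $u$ for the maximum norm. Define
\[
w_{ij}(u)=Ka_je^{u_i}=z_je^{u_i}/m
\]
and
\[
\epsilon_{ij}=\sup_{\|\psi\|\le1}\Big|\E\big[\one\{j\in X_i\}\,\psi(\xi_j\setminus\{i\},u)\big]-\E\big[\one\{j\in A_i\}\,w_{ij}(u)\,\psi(\xi_j,u)\big]\Big| .
\]
This is the error in the Georgii--Nguyen--Zessin equation for object $j$ at station $i$.

\begin{lemma}
\label{lem:gnz}
$\sum_i\sum_{j\ \mathrm{light}}\epsilon_{ij}=o(nK)$.
\end{lemma}

\begin{proof}
Let $\chi=e^{u_i}\psi$, so that $\|\chi\|\le2/\delta$. Use $1=e^{u_i}\sum_{j'\in A_i}a_{j'}$ in the first expectation and $K=\sum_{j'\in X_i}1$ in the second. Their difference becomes
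\[
\sum_{j'\ne j}\ \sum_{X\in\cS_i^{jj'}}\Big[a_{j'}\mu(X)\,\chi\big(\xi_j(\hat X),u(X)\big)-a_j\mu(\hat X)\,\chi\big(\xi_j(\hat X),u(\hat X)\big)\Big].
\]
If $j'$ is light, then $\|u(X)-u(\hat X)\|_\infty\le(a_j+a_{j'})/\delta\le Ch^{7/4}$. The inner sum is then at most $C\Delta_i^{jj'}+Ch^{7/4}a_{j'}\mu(\cS_i^{jj'})$ in absolute value. The heavy $j'$ together give at most $C\,\E[\one\{j\in X_i\}M_i^H+a_jH_i]$. Sum over $i$ and light $j$, and apply Lemmas~\ref{lem:heavy} and~\ref{lem:exchange} and \eqref{eq:mass}.
\end{proof}

Now fix $\ell\ge1$ and $Z\ge1$, and let $\Lambda$ be a square of side $\ell$. We consider objects with $z_j\le Z$, which are eventually light. Define
\[
\cG_j\psi(\xi,u)=\frac1{\cZ_j(\xi,u)}\sum_\eta\ \prod_{i\in\eta}w_{ij}(u)\ \psi\big(\eta\cup(\xi\setminus\Lambda),u\big).
\]
The sum runs over the $\eta\subset\Lambda$ for which $\eta\cup(\xi\setminus\Lambda)$ is admissible, and $\cZ_j\ge1$ is the normalising constant.

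\begin{lemma}
\label{lem:dlr}
If $z_j\le Z$, then $\big|\E\,\psi(\xi_j,u)-\E\,\cG_j\psi(\xi_j,u)\big|\le C'\|\psi\|\sum_{i\in\Lambda}\epsilon_{ij}$, where $C'$ depends only on $\delta,\ell,Z$.
\end{lemma}

\begin{proof}
Define
\[
\cT\psi(\xi,u)=\frac1{|\xi\cap\Lambda|+1}\sum_iw_{ij}(u)\,\psi(\xi\cup\{i\},u),
\]
summing over the $i\in\Lambda$ with no neighbour in $\xi$. Since $\sum_{i\in\Lambda}w_{ij}\le2\ell^2Z/\delta$, both $\cT$ and $\cG_j$ have operator norm bounded in terms of $\delta,\ell,Z$.

If $\varphi$ vanishes when $\xi\cap\Lambda=\emptyset$, then $\varphi=\sum_{i\in\Lambda}\one\{i\in\xi\}\,\varphi/|\xi\cap\Lambda|$. Applying the definition of $\epsilon_{ij}$ to each term gives
\[
\big|\E\,\varphi(\xi_j,u)-\E\,\cT\varphi(\xi_j,u)\big|\le\|\varphi\|\sum_{i\in\Lambda}\epsilon_{ij}.
\]
Let $\varphi_k=(\psi-\cG_j\psi)\one\{|\xi\cap\Lambda|=k\}$ for $0\le k\le C\ell^2$. Using the last bound $k$ times, we may replace $\E\varphi_k$ by $\E\,\cT^k\varphi_k$ within the stated error. But
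\[
\sum_k\cT^k\varphi_k=\one\{\xi\cap\Lambda=\emptyset\}\ \cZ_j\ \cG_j(\psi-\cG_j\psi)=0,
\]
because $\cG_j\psi$ does not depend on $\xi\cap\Lambda$.
\end{proof}

From here on $\Lambda=y_0+[0,\ell)^2$, with $y_0$ uniform on the torus and independent of $X$. Expectations include $y_0$. Each station lies in $\Lambda$ with probability $\ell^2/L^2$, and $nK/L^2=N$. So Lemma~\ref{lem:gnz} gives
\begin{equation}
\label{eq:sumeps}
\E\sum_{j:\,z_j\le Z}\ \sum_{i\in\Lambda}\epsilon_{ij}=o(N).
\end{equation}

\subsubsection{The activity is constant}

Split each pixel into parts $U_i$ of equal area, one for each station in it. Then $|U_i|=(1+o(1))/m$. We extend $u$ to the torus by setting $u(y)=u_i$ on $U_i$.

\begin{lemma}
\label{lem:continuum}
For fixed $\ell$ and $Z$, uniformly in $\xi$, in $u\in I^n$ and in $z_j\le Z$,
\[
\big|\log\cZ_j(\xi,u)-P_\Lambda(z_je^{u})\big|\le(C\ell+o(1))\,z_j .
\]
\end{lemma}

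\begin{proof}
Deleting stations changes $\log\cZ_j$ by at most the sum of their weights. Deleting a region changes $P_\Lambda$ by at most the integral of the activity over it. Keep only the pixels that lie in $\Lambda$ at distance more than $R$ from its boundary, and their stations. This costs at most $C\ell z_j$ in both quantities, and it removes the dependence on $\xi$.

Now compare the terms with $k$ points in the two partition functions. Only $k\le C\ell^2$ occurs, and the terms with $k=0$ equal $1$. Write the discrete term as an integral, by spreading the weight of station $i$ uniformly over $U_i$. The two activities then agree up to a factor $1+o(1)$. The two exclusion constraints agree unless some pair of points has distance within $3h$ of $R$, and this set has volume $O(h)$ for fixed $\ell$. So for $k\ge1$ the terms differ by $o(1)z_j^k=o(1)z_j$. Both partition functions are at least $1$, so the same bound holds for their logarithms.
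\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put
\[
\bar u=L^{-2}\!\int\E\,u(y)\,dy\in I,\qquad\beta=L^{-2}\!\int\E\,(u(y)-\bar u)^2\,dy .
\]
Take $\psi(\xi,u)=\sum_{i\in\xi\cap\Lambda}(t^*-u_i)$, whose norm is at most $C\ell^2$. By Jensen's inequality,
\[
\cG_j\psi\le\log\cG_je^{\psi}=\log\cZ_j(\xi,t^*)-\log\cZ_j(\xi,u),
\]
where $t^*$ also denotes the constant field. Lemmas~\ref{lem:dlr} and~\ref{lem:continuum}, together with \eqref{eq:sumeps} and $\sum_jz_j=N$, give
\begin{equation}
\label{eq:main}
\sum_{z_j\le Z}\E\,\psi(\xi_j,u)\le\sum_{z_j\le Z}\Big[P_\ell(z_je^{t^*})-\E\,P_\Lambda(z_je^u)\Big]+C\ell N+o(N).
\end{equation}

Consider the left side. Every station holds exactly $K$ objects. So the sum over \emph{all} $j$ would equal
\[
K\,\E\sum_{i\in\Lambda}(t^*-u_i)=N\ell^2\,(t^*-\bar u)+o(N).
\]
At most $N/Z$ objects have $z_j>Z$, and omitting them changes this by at most $CN\ell^2/Z$.

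Consider the right side. The field $g(y)=u(y_0+y)-\bar u$ on $[0,\ell)^2$ has mean zero at every point. Expand $s\mapsto P_{[0,\ell)^2}(z_je^{\bar u+sg})$ to second order between $s=0$ and $s=1$. The first-order term is linear in $g$, so it has mean zero. The activity stays in $[z_j,z_j/\delta]$, so Lemma~\ref{lem:gas}(b) gives
\[
\E\,P_\Lambda(z_je^u)\ge P_\ell(z_je^{\bar u})+\tfrac1{32}\,z_je^{-2z_j/\delta}\,\ell^2\beta .
\]
The objects $j>N$ have $z_j\le1$, and their $z_j$ sum to at least $2\delta N$ by (A3). The last terms therefore sum to at least $\kappa N\ell^2\beta$, where $\kappa=\delta e^{-2/\delta}/16$.

By Lemma~\ref{lem:gas}(a), replacing $P_\ell$ by $\ell^2p$ costs at most $C\ell N$. Since $\rho^+\le4$, restoring the objects with $z_j>Z$ to the differences $\ell^2[p(z_je^{t^*})-p(z_je^{\bar u})]$ costs at most $CN\ell^2/Z$. Dividing \eqref{eq:main} by $N\ell^2$, we arrive at
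\[
\Psi(\bar u)-\Psi(t^*)+\kappa\beta\le C/\ell+C/Z+o(1).
\]

Apply Lemma~\ref{lem:gas}(b) with $g=1$ to the objects $j>N$, and let the side of the square tend to infinity. This shows that $\Psi(t)-\kappa t^2$ is convex on $I$. Hence $\Psi(\bar u)-\Psi(t^*)\ge\kappa(\bar u-t^*)^2$. As $\ell$ and $Z$ are arbitrary, $\beta+(\bar u-t^*)^2\to0$. Equivalently,
\begin{equation}
\label{eq:const}
\frac1n\sum_i\E\,(u_i-t^*)^2\to0 .
\end{equation}
Recall that $M_i=e^{-u_i}$ and $e^{-t^*}=mK/\tau$. Part (b) now follows from \eqref{eq:ring} and \eqref{eq:weights}. Part (a) follows from (b), \eqref{eq:weights} and \eqref{eq:phit}.

For (c), let $|\psi|\le1$ depend on $\xi$ only. The redrawing in the statement is $\cG_j$ with $u$ replaced by $t^*$. The derivative of $\cG_j\psi$ with respect to $w_{ij}$ is the covariance of $\psi$ and $\one\{i\in\eta\}$, divided by $w_{ij}$. It is at most $2$ in absolute value, since $\PP(i\in\eta)\le w_{ij}$. Thus
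\[
\big|\cG_j\psi(\xi,u)-\cG_j\psi(\xi,t^*)\big|\le\frac{2z_j}{\delta m}\sum_{i\in\Lambda}|u_i-t^*| .
\]
With Lemma~\ref{lem:dlr}, \eqref{eq:sumeps} and \eqref{eq:const}, this gives $\E\sum_{z_j\le Z}d_j(\Lambda)=o(N)$. The remaining objects contribute at most $N/Z$, and $Z$ is arbitrary.
\end{proof}

\subsection{multi-LRU-All}

Under this policy, one miss pushes back the lists of all nearby stations at once. As a result, their number drops out of the bound.

\begin{theorem}
\label{thm:all}
Assume (A1) and (A3). In all but finitely many of the networks, every stationary distribution of multi-LRU-All satisfies
\[
P_{hit}\le\sum_ja_j\min\{1,\,63Ka_j/\delta\}.
\]
\end{theorem}

\begin{proof}
Fix an object $j$ and a disc $O$ of radius $R/2$. Let $\Phi$ be the largest value of $K+1-k$ over the positions $k$ of the copies of $j$ held in $O$, with $\Phi=0$ if there is none.

Only a request for $j$ in the concentric disc of radius $3R/2$ can raise $\Phi$. Such requests have rate $9ma_j/4$, and each raises $\Phi$ by at most $K$. By \eqref{eq:tail}, misses occur in $O$ at rate at least $m\delta/4$. When $\Phi>0$, each of them inserts an object other than $j$ at every station of $O$, and so lowers $\Phi$ by one. Zero drift gives $\PP(\Phi>0)\le9Ka_j/\delta$. Finally, seven discs of radius $R/2$ cover a disc of radius $R$.
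\end{proof}

\section{Verification and Comparison}
\label{sec:compare}

We assume (A1)--(A3), and we write $P_{One}$ and $P_{All}$ for the two hit probabilities. The \textit{Zipf regime} means that $a_j\propto j^{-\gamma}$ with $0\le\gamma<1$, and that $N/F\to\alpha\in(0,1)$. In this regime $\sum_{j\le N}a_j\to\alpha^{1-\gamma}$, so (A3) is automatic. Limits in $\alpha$ are taken after the limit along the networks.

\subsection{The Cache Independence Approximation}

The Cache Independence Approximation (CIA) of \cite{GA16} predicts
\[
P_{CIA}=\sum_ja_j\big(1-\E\,e^{-a_jt\mathcal{N}}\big),\qquad\text{where}\quad\sum_j(1-e^{-a_jt})=K
\]
and $\mathcal{N}$ is the coverage number of a uniform point.

\begin{corollary}
\label{cor:cia}
Consider the Zipf regime, and let $\alpha\to0$.

(a) If $\gamma=0$, then $\lim P_{One}=\alpha-\frac{3\sqrt3}{8\pi}\alpha^2+O(\alpha^3)$, whereas $\lim P_{CIA}=\alpha-\frac12\alpha^2+O(\alpha^3)$.

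(b) If $1/2<\gamma<1$, then $\limsup P_{One}/P_{CIA}\le\Gamma(1/\gamma)+o(1)$, and $\lim P_{CIA}$ has order $\alpha^{1/\gamma-1}$.
\end{corollary}

Since $3\sqrt3/(8\pi)\approx0.21$, the CIA is too low in case (a). Since $\Gamma(1/\gamma)<1$, it is too high in case (b). For the exponent $\gamma=0.78$ used in \cite{GA16}, $\Gamma(1/\gamma)\approx0.90$.

\begin{proof}
For every $x>0$ we have $Ka_j=z_j/m\to0$ uniformly over $j>xF$. The remaining objects have total popularity tending to $x^{1-\gamma}$. Hence $K^{-1}\sum_j(1-e^{-\theta Ka_j})\to\theta$ for each fixed $\theta>0$, and so $t/K\to1$. As $\mathcal{N}/m\to1$,
\[
P_{CIA}=\sum_ja_j(1-e^{-z_j})+o(1).
\]

(a) We use the convergent virial expansion \cite[Ch.~4]{Ruelle}. For small activity the density is analytic, and in our units $\log(w/\rho)=\rho+\frac q2\rho^2+O(\rho^3)$. Here $q=1-3\sqrt3/(4\pi)$ is the probability that two uniform points of a disc of radius $R$ lie within $R$ of each other. By Theorem~\ref{thm:one}, $\lim P_{One}=1-\rho/w$ at $\rho=\alpha$. This equals $\alpha-\frac{1-q}2\alpha^2+O(\alpha^3)$.

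(b) A user can reach only $(1+o(1))N$ objects, so Theorem~\ref{thm:one} gives $N/\tau\ge1-\alpha^{1-\gamma}-o(1)$. By \eqref{eq:tau}, Lemma~\ref{lem:gas}(c) and $\tau\ge N$,
\[
1-\frac N\tau\le\sum_ja_j\frac{a_j\tau}{1+a_j\tau}\le\frac\tau N\sum_ja_j\frac{z_j}{1+z_j}.
\]
Put $c=\alpha(1-\gamma)$ and $s=1/\gamma-1\in(0,1)$. For bounded continuous $f$,
\[
\sum_ja_jf(z_j)\to\int_0^1(1-\gamma)x^{-\gamma}f(cx^{-\gamma})\,dx=s\,c^{s}\int_c^\infty f(z)\,z^{-1-s}\,dz .
\]
As $c\to0$, the last integral tends to $\Gamma(s)\Gamma(1-s)$ for $f(z)=z/(1+z)$, and to $\Gamma(1-s)/s$ for $f(z)=1-e^{-z}$. The ratio of these is $\Gamma(1+s)=\Gamma(1/\gamma)$.
\end{proof}

\subsection{Comparison of policies}

For $0<c<F$, let $\tau_c$ solve $\sum_ja_j\tau_c/(1+a_j\tau_c)=c$, and put $P_{FIFO}(c)=1-c/\tau_c$. This is the characteristic time formula for a single FIFO cache of size $c$ \cite{DT,MGL}. Let $P_{opt}$ be the hit probability of the best static placement.

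\begin{corollary}
Under (A1)--(A3) the following hold.

(a) $P_{FIFO}(mK/4)-o(1)\le P_{One}\le P_{FIFO}(mK)+o(1)$.

(b) $P_{All}\le P_{One}+o(1)$. In the Zipf regime, $P_{All}\to0$ while $\liminf P_{One}>0$.

(c) In the Zipf regime with $1/2<\gamma<1$, $\limsup P_{One}/P_{opt}=O\big(\alpha^{(1-\gamma)^2/\gamma}\big)$ as $\alpha\to0$.
\end{corollary}

\begin{proof}
(a) Equation \eqref{eq:tau} and Lemma~\ref{lem:gas}(c) give $4\tau_{N/4}\le\tau\le\tau_N$.

(b) The same bounds and $\tau\ge N$ give $N/\tau\le\sum_ja_j/(1+z_j/4)$. Hence
\[
P_{One}\ge\sum_ja_j\frac{z_j}{4+z_j}-o(1).
\]
Let $\epsilon=63/(\delta m)$, which tends to $0$. Theorem~\ref{thm:all} says that $P_{All}\le\sum_ja_j\min\{1,\epsilon z_j\}$. The first claim follows from $\min\{1,\epsilon z\}\le z/(4+z)+4\epsilon$.

In the Zipf regime, $\min_jz_j\to\alpha(1-\gamma)>0$, so $P_{One}$ stays positive. Also $\epsilon z_j\to0$ uniformly over $j>xF$. Thus $\limsup P_{All}\le x^{1-\gamma}$ for every $x>0$.

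(c) Let each station store an independent uniform $K$-subset of the $\lfloor N\rfloor$ most popular objects. Each of these objects is then found with probability tending to $1-1/e$. So $\liminf P_{opt}\ge(1-1/e)\alpha^{1-\gamma}$. By Corollary~\ref{cor:cia}(b), $\limsup P_{One}=O(\alpha^{1/\gamma-1})$.
\end{proof}

\section{Conclusions}

In dense networks with disc coverage and IRM traffic satisfying (A3), the dependence between multi-LRU-One caches has an exact description. The copies of each typical object form a hard-disc gas, and the objects are coupled through the single number $\tau$. The policy makes use of a constant fraction of the pooled memory, whereas multi-LRU-All obeys a bound set by the memory of one station. The pooled memory behaves like a FIFO cache, because the closest station is seldom the one that holds a requested copy, so updates are rare.

The results are asymptotic. We give no rate of convergence in Theorem~\ref{thm:one}, and so we do not contest the good fit of the CIA reported at small coverage numbers. Exact formulas remain open for the version in which any holder may be updated, for coverage with fading, and for traffic with temporal locality.

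\begin{thebibliography}{99}
\small
\bibitem{BK} E.~P. Bernard and W.~Krauth. Two-step melting in two dimensions: first-order liquid-hexatic transition. \textit{Phys. Rev. Lett.}, 107, 2011.
\bibitem{BG} B.~B{\l}aszczyszyn and A.~Giovanidis. Optimal geographic caching in cellular networks. In \textit{IEEE ICC}, 2015.
\bibitem{CBK} A.~Chattopadhyay, B.~B{\l}aszczyszyn, and H.~P. Keeler. Gibbsian on-line distributed content caching strategy for cellular networks. arXiv:1610.02318.
\bibitem{Che} H.~Che, Y.~Tung, and Z.~Wang. Hierarchical web caching systems: modeling, design and experimental results. \textit{IEEE JSAC}, 20, 2002.
\bibitem{DT} A.~Dan and D.~Towsley. An approximate analysis of the LRU and FIFO buffer replacement schemes. In \textit{ACM SIGMETRICS}, 1990.
\bibitem{Fagin} R.~Fagin. Asymptotic miss ratios over independent references. \textit{J. Comput. Syst. Sci.}, 14, 1977.
\bibitem{FRR} C.~Fricker, P.~Robert, and J.~Roberts. A versatile and accurate approximation for LRU cache performance. In \textit{ITC}, 2012.
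\bibitem{Gelenbe} E.~Gelenbe. A unified approach to the evaluation of a class of replacement algorithms. \textit{IEEE Trans. Comput.}, C-22, 1973.
\bibitem{Georgii} H.-O. Georgii. \textit{Canonical Gibbs Measures}. Lecture Notes in Mathematics 760, Springer, 1979.
\bibitem{Ginibre} J.~Ginibre. Rigorous lower bound on the compressibility of a classical system. \textit{Phys. Lett. A}, 24, 1967.
\bibitem{GA16} A.~Giovanidis and A.~Avranas. Spatial multi-LRU caching for wireless networks with coverage overlaps. arXiv:1602.07623; short version in \textit{ACM SIGMETRICS}, 2016.
\bibitem{GA16b} A.~Giovanidis and A.~Avranas. Spatial multi-LRU: distributed caching for wireless networks with coverage overlaps. arXiv:1612.04363.
\bibitem{Femto} N.~Golrezaei, K.~Shanmugam, A.~G. Dimakis, A.~F. Molisch, and G.~Caire. FemtoCaching: wireless video content delivery through distributed caching helpers. In \textit{IEEE INFOCOM}, 2012.
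\bibitem{Holley} R.~Holley. Free energy in a Markovian model of a lattice spin system. \textit{Comm. Math. Phys.}, 23, 1971.
\bibitem{Kelly} F.~P. Kelly. Loss networks. \textit{Ann. Appl. Probab.}, 1, 1991.
\bibitem{LN} E.~Leonardi and G.~Neglia. Implicit coordination of caches in small cell networks under unknown popularity profiles. \textit{IEEE JSAC}, 36, 2018. arXiv:1804.01895.
\bibitem{MAA} D.~Malak, M.~Al-Shalash, and J.~G. Andrews. Spatially correlated content caching for device-to-device communications. arXiv:1609.00419.
\bibitem{MMA} D.~Malak, M.~M\'edard, and J.~G. Andrews. Spatial concentration of caching in wireless heterogeneous networks. arXiv:2006.11283.
\bibitem{MGL} V.~Martina, M.~Garetto, and E.~Leonardi. A unified approach to the performance analysis of caching systems. In \textit{IEEE INFOCOM}, 2014.
\bibitem{NLRS} G.~Neglia, E.~Leonardi, G.~Ricardo, and T.~Spyropoulos. A Swiss army knife for dynamic caching in small cell networks. arXiv:1912.10149.
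\bibitem{NZ} X.~X. Nguyen and H.~Zessin. Integral and differential characterizations of the Gibbs process. \textit{Math. Nachr.}, 88, 1979.
\bibitem{Ruelle} D.~Ruelle. \textit{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{Whittle} P.~Whittle. Partial balance and insensitivity. \textit{J. Appl. Probab.}, 22, 1985.
\end{thebibliography}

\appendix

\section{The hard-disc gas: proof of Lemma~\ref{lem:gas}}
\label{app:gas}

(a) Cover a large square by squares of side $\ell$, and drop the constraints between them. This gives $\limsup_{\ell'\to\infty}P_{\ell'}/\ell'^2\le P_\ell/\ell^2$. Alternatively, confine the points to squares of side $\ell$ separated by corridors of width $R$. This gives $\liminf_{\ell'\to\infty}P_{\ell'}/\ell'^2\ge P_\ell/(\ell+R)^2$. Dropping all constraints gives $P_\ell\le w\ell^2$. So $p$ exists, $p\le w$, and $\ell^2p\le P_\ell\le(\ell+R)^2p$. The claim follows because $(\ell+R)^2-\ell^2\le2\ell$.

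(b) The second derivative is the variance of the sum of $g$ over the points of the gas. Cut $\Lambda$ into pieces by a grid of mesh $R/2$. Each piece has area below $1$ and contains at most one point. Group the pieces into $16$ classes by their coordinates modulo $4$. Distinct pieces of one class are more than $R$ apart.

Condition on the points outside one class. The pieces of that class are then independent, and each is empty with probability at least $e^{-\bar w}$. By Cauchy--Schwarz, any square-integrable $Y$ satisfies $\mathrm{Var}\,Y\ge\PP(Y=0)\,\E Y^2$. So the variance is at least $e^{-\bar w}$ times the integral of $g^2$ over the class, taken against the intensity of the gas.

This intensity at $y$ equals $w(y)$ times the probability that no point lies within $R$ of $y$. Conditioning on the points outside that disc shows that the probability is at least $e^{-\bar w}$. Averaging over the $16$ classes proves (b).

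(c) Apply (b) with $g=1$ and divide by $\ell^2$. The resulting lower bound on the second derivative does not depend on $\ell$, so the limit $p(e^t)$ is strictly convex.

Let $\nu=wP_\ell'(w)$ be the mean number of points. It equals $w$ times the mean area of the part of $\Lambda$ that is farther than $R$ from all points. Each point covers area at most $1$. On the other hand, the discs of radius $R/2$ around the points are disjoint, have area $1/4$ each, and lie in a square of side $\ell+R$ concentric with $\Lambda$. Therefore
\[
w(\ell^2-\nu)\le\nu\le w(\ell^2+2\ell-\nu/4).
\]
Solving for $\nu$, integrating in $\log w$ and letting $\ell\to\infty$ gives the bounds on $\rho^\pm$. \qed

\section{Poisson stations}
\label{app:ppp}

Let the stations form a Poisson process of intensity $\lambda\to\infty$, with $L\to\infty$ and $\log L=o(\lambda)$. Choose a tiling with $h^4$ of order $\log(\lambda L)/\lambda$. Then $h\to0$ and $\lambda h^2/\log(L/h)\to\infty$. A Chernoff bound and a union bound over the pixels show that, with probability tending to $1$, $m/\lambda=1+o(1)$ and (A1) holds with a deterministic error sequence.

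For (A2), consider the cell $\cV$ of a station added at the origin. It contains the disc whose radius is half the distance to the nearest other station. Hence $\PP(\lambda|\cV|<s)\le4s$. If $\cV$ reaches distance $r$ from the origin, then one of a bounded number of fixed discs of radius $r/2$ contains no station. This has probability at most $c_1e^{-c_2\lambda r^2}$, with absolute constants $c_1,c_2>0$. So the moments of $\lambda|\cV|$ of orders $2$ and $-1/2$ are bounded. By the Mecke formula and Markov's inequality, for each $\epsilon>0$ there is a $B$ for which (A2) eventually holds with probability at least $1-\epsilon$.

Our results hold along every sequence of configurations taken from these events, provided (A3) holds. They are therefore uniform on the events. As $\epsilon$ is arbitrary, they hold in probability over the station positions.

\end{document}
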